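# Divergent Cramér Series and Nonlocal Large Deviations for the Robbins-Monro Process

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Suppose that an experiment performed at level $x\in R$ yields a response with distribution $G(\cdot\,;x)$, mean $\mu(x)$, and variance $\sigma^2(x)$. We take $G$ to be measurable in $x$ and $\mu$ to have the single root $0$. The Robbins-Monro process (RMP) with gain $a>0$ [13] seeks this root through the recursion

$$X_{n+1}=X_n-\frac an\,Y_n,\qquad n\ge1,\tag{1.1}$$

where $Y_n$ has conditional distribution $G(\cdot\,;X_n)$ given the past. Put $\lambda=a\mu'(0)$. If $\lambda>\frac12$, then $\sqrt n\,X_n$ is asymptotically normal under standard conditions, and the limiting variance is least at the *efficient gain* $\lambda=1$. Our subject is the pair of exponents

$$\underline J(x)=\liminf_{n\to\infty}\,-\frac1n\log Pr(X_n\ge x),\qquad \overline J(x)=\limsup_{n\to\infty}\,-\frac1n\log Pr(X_n\ge x)\tag{1.2}$$

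for small fixed $x>0$. The lower tail is covered by passing to $-X_n$.

For a mean of independent, identically distributed variables with exponential moments, the two exponents agree, and near the origin they are the sum of a convergent power series due to Cramér [5]. Woodroofe [14] asked how much of this survives for an RMP. He bounded $\underline J$ from below up to an error $o(x^2)$, and he showed by an example with $\lambda=1$ that linearizing the process can change the exponent. He left open whether $\underline J=\overline J$ under his hypotheses.

Since then, large deviation principles have been proved for the paths of a process restarted at a late time (see [6] and [9]). For two-colour urns, Franchini [7] obtained such a principle and a differential equation for the limiting cumulant function. For stochastic gradient descent with gain above the efficient value, Bajovic, Jakovetic, and Kar [1] found the exponent when $\mu$ is linear and a one-sided bound when it is not.

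Here we will determine when the exponent can be recovered from a Cramér series. We assume that $\mu$ is quasi-linear, that the errors have uniform exponential moments, that $\underline J>0$, that $\lambda>\frac12$, and that the responses are non-degenerate and have an analytic cumulant generating function near the root. These conditions are stated in Section 2. The efficient gain turns out to be a critical point. To describe what happens there, let $\lambda=1$ and $v(x)=\sigma^2(x)/\mu'(x)^2$.

1. The two exponents have a common asymptotic power series. In contrast with the case $\lambda>1$, it typically diverges: if $\mu(x)$ is replaced near the root by $\mu(x)+tx^3$, it diverges for almost every $t$ (Theorem 3.2).

2. If $v'(0)<0$, then for small $x$ both exponents are exactly equal to the Borel sum of the series (Theorem 4.1).

3. If $v'(0)>0$, the series determines the exponents only up to a term of order $\mathcal E(x)=x^\nu e^{-A/x}$, where $A=2v(0)/v'(0)$ and $\nu$ is a constant. This term records an excursion. Given that $X_n\ge x$, however small the fixed $x$ may be, with probability tending to one the process was above a level $b$, independent of $x$, at a time of order $n\mathcal E(x)$ (Theorem 4.2).

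4. In the latter case the exponents at arbitrarily small $x$ can depend on $G$ far from the root, and they can differ from each other for every small $x$. In particular, the answer to Woodroofe's question is no, even with linear regression, a fixed starting point, and a cumulant generating function which is smooth in $x$ (Section 5).

The theorems cover all $\lambda>\frac12$ and the degenerate case $v'(0)=0$ as well. They yield a necessary and sufficient condition for the behavior of $G$ near the root to guarantee the existence of the limit (Corollary 5.1).

The Hamilton-Jacobi equation (2.10) and the two exponential estimates of Section 4 belong to the standard method of [6], [7], and [9]. The summability theorem quoted in Section 3 is classical. What we add is the connection between them and its consequences for the process.

## Section 2. Preliminaries

Write $\xi_n=-aY_n$ and $Z_n=\xi_n+a\mu(X_n)$, and let $E_x$ denote expectation given $X_n=x$. Put

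$$H(x,p)=\log E_x(e^{p\xi}),\qquad s^2=a^2\sigma^2(0),\qquad \alpha=\frac{s^2}{2\lambda-1}.$$

Subscripts on $H$ denote partial derivatives. The letters $K$ and $c$ denote positive constants which may change from line to line. We will call an RMP *regular* if, for some positive $\gamma_1,\gamma_2,B$, and $t_0$,

$$\mu(0)=0\quad\text{and}\quad\gamma_1\le a\mu(x)/x\le\gamma_2,\qquad x\ne0,\tag{2.1}$$

$$E_x(e^{tZ})\le e^{Bt^2},\qquad 0\le t\le t_0,\ x\in R,\tag{2.2}$$

$$\underline J(x)>0,\qquad x>0,\tag{2.3}$$

$$H\text{ is finite and real analytic near }(0,0),\qquad s>0,\qquad\lambda>\tfrac12.\tag{2.4}$$

No continuity is required away from the root. By Fatou's lemma, (2.2) implies $E_x(Z^2)\le2B$. Hence $E(X_{n+1}^2\mid X_n)\le(1-\gamma_1/n)^2X_n^2+2B/n^2$ for $n\ge\gamma_2$, and $X_n\to0$ in probability from any starting time and position.

Condition (2.3) may be checked with the following variant of Theorem 4.1 of [14].

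**Lemma 2.1.** *Let (2.1) and (2.2) hold, and suppose that $a\mu(x)\ge x-M$ for $x>0$. Fix an integer $n_0\ge\max(2,\gamma_2)$. For any $x,t>0$ there are $K$ and $c$, depending only on $x,t,n_0$, and the constants in these conditions, for which*

$$Pr(X_n\ge x)\le Ke^{-cn}\big(1+E(e^{tX_{n_0}})\big),\qquad n\ge1.$$

*Proof.* Let $f_k(u)=E(e^{uX_k})$. For $k\ge n_0$ and $0\le u\le kt_0$, separating the cases $X_k\le0$ and $X_k>0$ gives

$$\begin{aligned}f_{k+1}(u)&\le e^{Bu^2/k^2}\big[1+f_k\big((1-\gamma_1/k)u\big)\big],\\ f_{k+1}(u)&\le e^{Bu^2/k^2+Mu/k}\big[1+f_k\big((1-1/k)u\big)\big].\end{aligned}\tag{2.5}$$

Let $0<\theta<1$ and $0<\tau\le\theta\min(t_0,t/n_0)$. Start from $u=n\tau$. Apply the first inequality for $k=n,\dots,\lceil\theta n\rceil+1$, and then the second down to $k=n_0$. At every step $u/k\le\tau/\theta$. In the second stage $u/k$ is constant, and this stage begins with $u\le2n\tau\theta^{\gamma_1}$ if $n$ is large. Therefore

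$$f_{n+1}(n\tau)\le\exp\big(nB\tau^2/\theta^2+2nM\tau\theta^{\gamma_1}\big)\big[n+1+f_{n_0}(t)\big].$$

Choose $\theta$, and then $\tau$, so small that the exponent is at most $n\tau x/2$, and apply Markov's inequality. ∎

If $-X_n$ satisfies the hypotheses of Theorem 4.2 of [14], then $X_n$ satisfies (2.1) with $\gamma_1\ge1$, satisfies (2.2) by Lemma 4.1 of [14], and satisfies (2.3) by Lemma 2.1 with $M=0$. Thus our only addition to those hypotheses is (2.4).

We turn to the local structure. Fix $0<\delta<1$ and $p_0>0$ so that $H$ is analytic, with $H_{pp}>0$, on a neighborhood of $[-\delta,\delta]\times[-4p_0,4p_0]$. By (2.1) and (2.2),

$$\rho_n=Pr(X_n\le-\delta,\ X_{n+1}>0)\le Ke^{-t_0\delta n/2},\tag{2.6}$$

since this event requires $Z_n>n\delta/2$ when $n\ge2\gamma_2$.

We have $H(x,0)=0$, and $H(x,p)=-\lambda xp+\frac12s^2p^2$ up to terms of third order. For small $x$, let $p_*(x)$ minimize $H(x,\cdot)$, and define the analytic functions

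$$C(x)=-H(x,p_*(x)),\qquad D(x)=p_*(x)-C'(x).\tag{2.7}$$

Thus $p_*(x)\sim\lambda x/s^2$ and $C(x)\sim\lambda^2x^2/2s^2$. The function $C$ is Chernoff's index [4], the exponent of the probability that $n$ independent responses at level $x$ have a non-positive sum.

The sign of $D$ will decide between the two kinds of behavior. Since $D=p_*+H_x(x,p_*)$,

$$D(x)=(1-a\mu'(x))\,p_*(x)+\tfrac12a^2(\sigma^2)'(x)\,p_*(x)^2+O(x^3).\tag{2.8}$$

Consequently,

$$D(x)=\frac{\lambda(1-\lambda)}{s^2}\,x+O(x^2),\qquad\text{and}\qquad D(x)=\frac{v'(0)}{2v(0)^2}\,x^2+O(x^3)\quad\text{if }\lambda=1.\tag{2.9}$$

Choose $0<b_0<\delta$ so that on $(0,b_0]$ we have $0<p_*<p_0$, $H(x,p_0)>0$, and $C<t_0\delta/4$, and so that $D$ is positive throughout, negative throughout, or identically zero. The statements "$D>0$" and "$D\le0$" will always refer to this interval.

The equation which makes $\exp(ny(X_n))$ approximately a martingale is

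$$y+H(x,y')=0.\tag{2.10}$$

For $0\le x\le b_0$ and $0\le y\le C(x)$, the equation $y+H(x,p)=0$ has roots $P_-(x,y)\le p_*(x)\le P_+(x,y)$ in $[0,p_0]$. Extend $P_\pm$ to all real $y$ by replacing $y$ with the nearest point of $[0,C(x)]$. Both functions are bounded and continuous. Moreover, $P_+$ is non-increasing in $y$, and $P_-$ is non-decreasing in $y$.

Near the origin, $H+C$ is $(p-p_*)^2$ times a positive analytic function. Hence there is an analytic coordinate $w$ in which $H=w^2-C(x)$ and $p=p_*(x)+w\,g(x,w)$, where $g(0,0)=g_0=\sqrt2/s$. For differentiable $w$, equation (2.10) becomes

$$y=C-w^2,\qquad 2ww'=-D(x)-w\,g(x,w).\tag{2.11}$$

The branches $P_+$ and $P_-$ correspond to $w\ge0$ and $w\le0$.

**Lemma 2.2.** *(a) If $D\le0$, the problem $I'=P_+(x,I)$, $I(0)=0$, has a unique solution on $[0,b_0]$. We have $I=C$ if $D\equiv0$, and $0<I<C$ on $(0,b_0)$ otherwise.*

*(b) For $0<b\le b_0$ and $0<y\le C(b)$, the problem $\ell'=P_-(x,\ell)$, $\ell(b)=y$, has a unique solution $\ell=\ell(\cdot\,;b,y)$ on $[0,b]$, and it is positive on $(0,b]$.*

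*(c) If $D>0$, then $\ell<C$ on $(0,b)$, and $\ell'(x)/x\to1/\alpha$ as $x\downarrow0$. Solutions with different values of $y$ do not meet on $(0,b]$.*

*(d) If $D\le0$, then $\ell=C$ at some point of $(0,b]$.*

*Proof.* Existence follows from Peano's theorem, and uniqueness from the monotonicity of $P_\pm$. We have $I>0$ because $P_+\ge p_*$. Convexity of $H(x,\cdot)$ gives $P_-(x,y)\le p_*(x)y/C(x)$ for $y\ge0$, so $\ell>0$ by Gronwall's inequality.

Wherever either solution is at least $C$, its difference from $C$ has derivative $D$. This shows that $I\le C$ if $D\le0$ and that $\ell\le C$ if $D>0$. It also excludes interior points of contact when $D\ne0$. Distinct solutions cannot meet in the region $0<y<C(x)$, because $P_-$ is smooth there.

Now suppose that $\ell<C$ on $(0,b)$, whatever the sign of $D$. Let $p=\ell'$, so that $0<p<p_*$. Introduce a time $t$ by $\dot x=H_p(x,p)$. This velocity is negative and $O(x)$, so $x\downarrow0$ as $t\to\infty$. Differentiating (2.10) gives $\dot p=-p-H_x=p(\lambda-1+O(x))$. Also $\dot x=-\lambda x+s^2p+O(x^2)$. Hence

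$$\frac d{dt}\Big(\frac xp\Big)=s^2-\big(2\lambda-1+o(1)\big)\frac xp,$$

and $x/p\to\alpha$. This completes (c).

If (d) failed, this limit and $p<p_*$ would give $2\lambda-1\le\lambda$, while (2.9) gives $\lambda\ge1$. Thus $\lambda=1$, so that $p-p_*=o(x)$ and $w=o(x)$. But $w<0$ and $D\le0$ imply $w'\le-g/2$ by (2.11), a contradiction. ∎

## Section 3. The Cramér Series

Substitute

$$\hat I(x)=\frac{x^2}{2\alpha}+\sum_{k\ge3}I_kx^k\tag{3.1}$$

into (2.10). The terms in $x^2$ cancel. The coefficient of $x^k$ is $(1+k(\lambda-1))I_k$ plus a polynomial in $I_3,\dots,I_{k-1}$ and the Taylor coefficients of $H$ of order three and higher. Call $\lambda$ *resonant* if $\lambda=1-1/k$ for an integer $k\ge3$. For every other $\lambda>\frac12$ there is exactly one formal solution (3.1), which we call the *Cramér series* of the process.

Recall that a series $\sum f_kx^k$ is *$r$-summable in the direction $\theta$* if there is a function $f$, holomorphic for small $|x|$ in a sector with bisector $\theta$ and opening greater than $\pi/r$, for which

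$$\Big|f(x)-\sum_{k<N}f_kx^k\Big|\le K^{N+1}\,\Gamma(1+N/r)\,|x|^N,\qquad N\ge0.$$

The sum $f$ is unique. Such series form an algebra containing the convergent ones, and summation respects products. For $r=1$ and $\theta=0$, $f$ is the Borel sum $\int_0^\infty e^{-u}\tilde f(ux)\,du$, where $\tilde f$ is the analytic continuation of $\sum f_k\zeta^k/k!$. See [2] for these facts.

We will use two classical theorems about the equation

$$x^{r+1}z'=F(x,z),\tag{3.2}$$

where $F$ is holomorphic near $(0,z_0)$, $F(0,z_0)=0$, and $A=F_z(0,z_0)$.

- If $r=0$ and $A$ is not a positive integer, there is a holomorphic solution with $z(0)=z_0$. This is the theorem of Briot and Bouquet; see [8].
- If $r\ge1$ and $A\ne0$, there is a unique formal solution with constant term $z_0$. It is $r$-summable in every direction $\theta$ for which $Ae^{-ir\theta}$ is not a positive real number, and its sums solve (3.2). See [10] and [3].

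Unless $D\equiv0$, write $D(x)=x^{r+1}d(x)$ with $d_0=d(0)\ne0$. By (2.9), $r=0$ exactly when $\lambda\ne1$.

**Theorem 3.1.** *Consider a regular RMP with non-resonant $\lambda$.*

*(a) If $\lambda\ne1$ or $D\equiv0$, then $\hat I$ converges near $0$.*

*(b) In all other cases $\hat I$ is $r$-summable in every direction $\theta$ for which $d_0e^{-ir\theta}$ is not a positive real number, and*

$$\hat I(x)=C(x)-\tfrac12s^2d_0^2\,x^{2r+2}+\cdots.\tag{3.3}$$

*(c) If $D\le0$, then the sum of $\hat I$, in the ordinary sense or in the direction $0$, equals $I(x)$ for small $x>0$.*

*Proof.* If $D\equiv0$, then $\hat I$ is the Taylor series of $C=I$. Otherwise, put $w=x^{r+1}z$ in (2.11). We obtain (3.2) with

$$F(x,z)=-\frac{d(x)}{2z}-\frac12\,g(x,x^{r+1}z)-(r+1)x^rz.\tag{3.4}$$

Direct substitution shows that we may take

$$z_0=\frac{\lambda-1}{\sqrt2\,s},\quad A=\frac1{1-\lambda}-2\quad(r=0);\qquad z_0=-\frac{d_0}{g_0},\quad A=\frac1{s^2d_0}\quad(r\ge1).\tag{3.5}$$

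The quoted theorems supply a convergent or $r$-summable solution $\hat z$. The series $C-x^{2r+2}\hat z^2$ solves (2.10) and begins with $x^2/2\alpha$, so it is $\hat I$. This proves (a) and (b).

If $D<0$, then $z_0>0$ and the direction $0$ is permitted. The sum of $\hat z$ in that direction is real for $x>0$, by its uniqueness. Hence the sum $y$ of $\hat I$ satisfies $y'=P_+(x,y)$ and $y(0)=0$, so $y=I$ near $0$. ∎

Summability cannot in general be improved to convergence. The device of following the leading coefficient in a parameter, used in the next proof, is borrowed from the theory of small divisors (see [11]).

**Theorem 3.2.** *Consider a regular RMP with $\lambda=1$, and let $m\ge2$ be an integer. Replace $\mu(x)$ near the root by $\mu(x)+tx^m$, leaving the distributions of the errors unchanged. Then the Cramér series has radius of convergence zero for Lebesgue almost every $t\in R$.*

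*Proof.* With $\tau=-at$, the change adds $\tau x^mp$ to $H$. The coefficients $I_k(\tau)$ are polynomials in $\tau$.

First consider the model $H^0=-xp+\frac12s^2p^2+\tau x^mp$ with $\tau=1$. Let $q(p)=\sum_{k\ge2}q_kp^k$ be the formal Legendre transform of its series, defined by $p=\hat I'(x)$ and $q=xp-\hat I$. Then $x=q'(p)$, and (2.10) reads

$$q=\tfrac12s^2p^2+p\,(q')^m.$$

By induction all $q_k$ are non-negative, and $q_{k+m-1}\ge s^{2m-2}kq_k$. Thus $q$ diverges. By the inverse function theorem, so does the series of the model.

Next, $\varepsilon^{k-2}I_k(\varepsilon^{1-m}\tau)$ is the $k$-th coefficient of the series belonging to $\varepsilon^{-2}H(\varepsilon x,\varepsilon p)+\tau x^mp$. It is therefore a polynomial in $\varepsilon$ and $\tau$, and at $\varepsilon=0$ it is the $k$-th coefficient for $H^0$. Put $k_j=2+j(m-1)$. It follows that $I_{k_j}(\tau)=e_j\tau^j+\text{(lower powers)}$, where $\sum e_j\tau^jx^{k_j}$ is the series of the model. Hence $\limsup|e_j|^{1/j}=\infty$.

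By Pólya's inequality [12], a monic polynomial of degree $j$ has modulus at most $\eta$ on a subset of $R$ of measure at most $4\eta^{1/j}$. So for each integer $N$, the set of $\tau$ with $|I_k(\tau)|\le N^k$ for all $k$ has measure at most $\inf_j4(N^{k_j}/|e_j|)^{1/j}=0$. The series can converge only on the union of these sets. ∎

When $D>0$, there is a whole family of solutions $\ell$, and we need to know how far apart they are. If $\lambda<1$, let $\Pi(x)=1/((1-\lambda)x)$. If $\lambda=1$, then (3.5) gives $H_p(x,\hat I'(x))=-x^{r+1}/A+\cdots$. In this case let $\Pi(x)=Ax^{-r-1}+\dots+\nu x^{-1}$ consist of the terms with negative exponent in the formal Laurent series of $-1/H_p(x,\hat I'(x))$. Define $\mathcal E=\exp\int\Pi$, so that

$$\mathcal E(x)=x^{1/(1-\lambda)}\quad(\lambda<1),\qquad \mathcal E(x)=x^\nu\exp\Big(-\frac A{rx^r}+\cdots\Big)\quad(\lambda=1).\tag{3.6}$$

The dots stand for terms in $x^{-r+1},\dots,x^{-1}$ and are absent if $r=1$. For non-resonant $\lambda<1$, let $S$ be the sum of $\hat I$. For $\lambda=1$, let $S$ be the real part of its sum in the direction $\pi/4r$; this is defined for small $x>0$.

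**Lemma 3.1.** *Let $D>0$. If $\ell$ and $\tilde\ell$ are solutions from Lemma 2.2(b) which differ near $0$, then $(\ell-\tilde\ell)/\mathcal E$ has a finite non-zero limit as $x\downarrow0$. If $\lambda$ is non-resonant, then $(\ell-S)/\mathcal E$ has a finite limit.*

*Proof.* Near $0$, $\ell$ corresponds to a negative solution $z$ of (3.2) and (3.4).

If $\lambda<1$, Lemma 2.2(c) gives $z\to z_0$. Then $xz'=(A+o(1))(z-z_0)+O(x)$ with $A>0$, so $z-z_0=O(x^\eta)$ for some $0<\eta<1$. Thus $\ell'=x/\alpha+O(x^{1+\eta})$.

If $\lambda=1$, Lemma 2.2(c) gives $x^rz=w/x\to0$. In the variables $\zeta=-z>0$ and $t=x^{-r}/r$, the equation is

$$\frac{d\zeta}{dt}=\frac{d_0+o(1)}{2\zeta}-\frac{g_0}2+o(1),\qquad t\to\infty.$$

This forces $\zeta\to d_0/g_0$, that is, $z\to z_0$. Let $z_+$ be the sum of $\hat z$ in the direction $\pi/4r$. Then $x^{r+1}(z-z_+)'=(A+o(1))(z-z_+)$ with $A>0$, so $z-z_+$ vanishes faster than any power of $x$. Hence $\ell'$ has the asymptotic expansion $\hat I'$.

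Now let $y$ be either $\tilde\ell$ or the sum of $\hat I$ used to define $S$. Subtracting the two equations (2.10), we find

$$(\ell-y)+\bar H\,(\ell-y)'=0,\qquad \bar H=\int_0^1H_p\big(x,y'+u(\ell'-y')\big)\,du.$$

By the expansions just obtained, $-1/\bar H-\Pi$ is integrable at $0$. So $(\ell-y)/\mathcal E$ has a finite limit, which is zero only if $\ell=y$ near $0$. Taking real parts gives the last assertion. ∎

## Section 4. Large Deviations

Throughout this section the RMP is regular, and $b$ is any fixed number in $(0,b_0)$. Let $L_n$ be the last $k\le n$ for which $X_k\ge b$, with $L_n=0$ if there is none.

**Theorem 4.1.** *Suppose that $D\le0$; this holds if $\lambda>1$, or if $\lambda=1$ and $v'(0)<0$. Then for all sufficiently small $x>0$,*

$$\lim_{n\to\infty}-\frac1n\log Pr(X_n\ge x)=I(x),$$

*and $I(x)$ is the sum of the Cramér series in the sense of Theorem 3.1(c). Moreover, for these $x$, $Pr(L_n>\eta n\mid X_n\ge x)\to0$ for every $\eta>0$.*

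**Theorem 4.2.** *Suppose that $D>0$; this holds if $\lambda<1$, or if $\lambda=1$ and $v'(0)>0$. Then $\underline J=\ell(\cdot\,;b,\underline J(b))$ on $(0,b]$, and $\overline J-\underline J=O(\mathcal E)$ as $x\downarrow0$. If $\lambda$ is non-resonant, there is a real $\kappa$ for which*

$$\underline J(x)=S(x)+(\kappa+o(1))\,\mathcal E(x),\qquad x\downarrow0.\tag{4.1}$$

*Moreover, there is a constant $K$ such that, for every $x\in(0,b]$,*

$$\lim_{n\to\infty}Pr\big(K^{-1}\mathcal E(x)\le L_n/n\le K\mathcal E(x)\ \big|\ X_n\ge x\big)=1.\tag{4.2}$$

Let us note some consequences before turning to the proofs. Suppose that $\lambda=1$ and $v'(0)\ne0$, so that $r=1$ and $A=2v(0)/v'(0)$. Reflection changes the sign of $v'(0)$, so one tail falls under each theorem. The exponent is a Borel sum on the side where $v$ decreases, and the excursion (4.2) occurs on the side where $v$ increases.

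No finite number of terms of the series reveals this difference. In either case both exponents have the full asymptotic expansion $\hat I$, which by (2.9) and (3.3) begins

$$C(x)-\frac{v'(0)^2}{8v(0)^3}\,x^4+O(x^5).\tag{4.3}$$

The proofs will also show that a regular RMP attains Chernoff's index for small $x>0$ if and only if $D\equiv0$.

We need three lemmas. None of them uses the restriction $C<t_0\delta/4$ in the choice of $b_0$. Put $\pi_0=1$ and $\pi_k=Pr(X_k\ge b)$ for $k\ge1$.

**Lemma 4.1.** *Let $\varphi$ be continuous on $[0,b]$ and continuously differentiable, except perhaps at one point where $\varphi'$ jumps downward. Suppose that $\varphi(0)=0$, that $0\le\varphi'\le p_0$, and that $\varphi$ satisfies (2.10). Then for $0<x\le b$, uniformly in $0\le k\le n$,*

$$Pr(X_n\ge x,\ L_n=k)\le e^{-n\varphi(x)+o(n)}\Big[e^{k\varphi(b)}\pi_k+\sum_{k<j<n}e^{j\varphi(b)}\rho_j\Big].\tag{4.4}$$

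*Proof.* Extend $\varphi$ by $0$ to the left and by $\varphi(b)$ to the right, and let $\varphi'$ be the right derivative. Equation (2.10) forces $\varphi'(0)=0$, so $\varphi'$ is a uniformly continuous function plus a non-increasing step function. Hence

$$\varphi(y+u)-\varphi(y)\le\varphi'(y)u+|u|\,\omega(|u|),$$

where $\omega\le p_0$ and $\omega(0+)=0$. It follows that

$$(j+1)\varphi(y+\xi/j)-j\varphi(y)\le\varphi(y)+\varphi'(y)\xi+|\xi|\big(\omega(|\xi|/j)+p_0/j\big).$$

The last term is at most $2p_0|\xi|$, and it tends to zero uniformly for bounded $\xi$. Also, $E_y(e^{4p_0|\xi|})$ is bounded for $|y|\le\delta$. Since (2.10) holds on all of $(-\delta,b)$, we obtain

$$E_y\big(e^{(j+1)\varphi(y+\xi/j)}\big)\le(1+\varepsilon_j)\,e^{j\varphi(y)},\qquad-\delta<y<b,$$

with $0\le\varepsilon_j\to0$ independent of $y$.

For $j>k$ let $h_j=E(e^{j\varphi(X_j)};L_j=k)$. Then $h_{k+1}\le e^{(k+1)\varphi(b)}\pi_k$. On $\{L_j=k\}$ we have $X_j<b$, and if $X_j\le-\delta$ and $X_{j+1}\le0$, then $\varphi$ vanishes at both points. Therefore

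$$h_{j+1}\le(1+\varepsilon_j)h_j+e^{(j+1)\varphi(b)}\rho_j.$$

Since $\prod_{j<n}(1+\varepsilon_j)=e^{o(n)}$, iteration and Markov's inequality give (4.4) for $k<n$. The case $k=n$ is immediate. ∎

For bounds in the other direction, define

$$\underline V(x)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\,-\frac1n\log Pr(|X_n-x|<\eta),$$

and define $\overline V$ in the same way with $\limsup$. Clearly $\underline J(x)\le\underline V(x')$ and $\overline J(x)\le\overline V(x')$ for $x<x'$. Thus a continuous upper bound for $\underline V$ or $\overline V$ on an open interval is also an upper bound there for $\underline J$ or $\overline J$, respectively.

**Lemma 4.2.** *Let $p:[0,T]\to[0,p_0]$ be continuous, and let $x(t)\in(-\delta,\delta)$ solve $\dot x=H_p(x,p)$. Then for $V=\underline V$ and for $V=\overline V$,*

$$e^TV(x(T))\le V(x(0))+\int_0^Te^t\big(pH_p(x,p)-H(x,p)\big)\,dt.\tag{4.5}$$

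*Proof.* Denote the integral by $\mathcal A$. Let $n=ke^T+O(1)$, and start the process at time $k$ from a point within $\eta'$ of $x(0)$, where $\eta'$ is small. Put $t_j=\min(T,\log(j/k))$ and $p_j=p(t_j)$. Define a measure $Q$ by multiplying the conditional distribution of $\xi_j$, $k\le j<n$, by $\exp(p_j\xi_j-H(X_j,p_j))$ whenever $|X_j|\le\delta$.

Under $Q$, until the process leaves $[-\delta,\delta]$,

$$X_{j+1}=X_j+\big(H_p(X_j,p_j)+U_j\big)/j,$$

where the $U_j$ are martingale differences with bounded variances. By Kolmogorov's inequality, the maximal partial sums of $U_j/j$ and of $U_j/k$ tend to zero in probability. Since $H_p$ is Lipschitz, Gronwall's inequality shows that with $Q$-probability tending to one, uniformly in the starting point,

$$\max_{k\le j\le n}|X_j-x(t_j)|\le K\eta'\qquad\text{and}\qquad\sum_{j=k}^{n-1}\big(p_j\xi_j-H(X_j,p_j)\big)\le k(\mathcal A+K\eta').$$

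On this event the last sum is the logarithm of the likelihood ratio. Hence, if $K\eta'<\eta$ and $k$ is large,

$$Pr(|X_n-x(T)|<\eta)\ge\tfrac12e^{-k(\mathcal A+K\eta')}\,Pr(|X_k-x(0)|<\eta').$$

Take $n=\lfloor ke^T\rfloor$ for $\underline V$ and $k=\lfloor ne^{-T}\rfloor$ for $\overline V$. Then let $\eta'$ and $\eta$ tend to zero. ∎

We will use two consequences. First, $\overline V(0)=0$, and the control $p\equiv p_0$ carries $0$ to any $x\in(0,b_0]$, so $\overline V(x)<\infty$. The control $p\equiv p_*(x)$ holds the path at $x$ and gives $e^T\overline V(x)\le\overline V(x)+(e^T-1)C(x)$. Therefore

$$\overline V\le C\quad\text{on }[0,b_0].\tag{4.6}$$

Second, let $y$ be a continuously differentiable solution of (2.10), with $0\le y'\le p_0$, on the closed interval between two points $x_0$ and $x$ of $(0,b_0]$. Suppose that $H_p(\cdot\,,y')$ is non-zero and has the sign of $x-x_0$ there. The control $p=y'(x(t))$ then carries $x_0$ to $x$ in finite time, and the integrand in (4.5) is the derivative of $e^ty(x(t))$. Thus

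$$V(x)-y(x)\le\big(V(x_0)-y(x_0)\big)^+.\tag{4.7}$$

**Lemma 4.3.** $\underline V(b)\le\underline J(b)$.

*Proof.* Fix $\eta>0$, let $N$ be large, and condition on any value $X_N\ge b$. By Chebyshev's inequality, with probability at least $\frac12$ we have $|Z_k|\le k\eta/2$ for all $k\ge N$. Almost surely there is a first $n\ge N$ with $X_n<b+\eta$. On the event just described, either $n=N$, or

$$X_n\ge(1-\gamma_2/N)(b+\eta)-\eta/2>b-\eta.$$

Hence $\sum_{n\ge N}Pr(|X_n-b|<\eta)\ge\pi_N/2$ for all large $N$. If $\underline V(b)>u>0$, the left side is $O(e^{-uN})$ for some $\eta$, so $\underline J(b)\ge u$. ∎

By (2.3) and (4.6), $0<\underline J(b)\le C(b)<t_0\delta/4$. Any $\varphi$ as in Lemma 4.1 has $\varphi(b)\le C(b)$. In view of (2.6), the bound (4.4) therefore simplifies to

$$Pr(X_n\ge x,\ L_n=k)\le\exp\big(-n\varphi(x)+k\,[\varphi(b)-\underline J(b)]+o(n)\big),\tag{4.8}$$

uniformly in $k\le n$.

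*Proof of Theorem 4.1.* If $D\equiv0$, then $\overline V\le I$ by (4.6). If $D<0$, then $H_p(x,I')>0$ on $(0,b_0)$, and the same inequality follows from (4.6) and (4.7) on letting $x_0\downarrow0$. Thus $\overline J\le I$ on $(0,b_0)$.

Let $\ell=\ell(\cdot\,;b,\underline J(b)/2)$. By Lemma 2.2(d) there is a largest $x_1\in(0,b)$ with $\ell(x_1)=C(x_1)$. Put $\varphi=I$ on $[0,x_1]$ and $\varphi=\min(I,\ell)$ on $[x_1,b]$. We have $I(x_1)\le\ell(x_1)$, and $I'\ge p_*>\ell'$ on $(x_1,b]$. So $\varphi$ switches at most once, from $I$ to $\ell$, and it satisfies the hypotheses of Lemma 4.1. For $x\le x_1$, (4.8) gives

$$Pr(X_n\ge x,\ L_n=k)\le\exp\big(-nI(x)-\tfrac12k\underline J(b)+o(n)\big).$$

Summing over all $k$ shows that $\underline J(x)\ge I(x)$. Summing over $k>\eta n$ proves the assertion about $L_n$. Theorem 3.1(c) identifies $I$ with the sum of the series. ∎

*Proof of Theorem 4.2.* Consider the four solutions

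$$\ell_0=\ell(\cdot\,;b,\tfrac12\underline J(b)),\quad\ell_1=\ell(\cdot\,;b,\underline J(b)),\quad\ell_2=\ell(\cdot\,;b_0,C(b_0)),\quad\ell_3=\ell(\cdot\,;b,C(b)).$$

Along each of them $H_p<0$ wherever the solution is below $C$. Apply (4.7) to $\ell_2$, use (4.6), and let $x_0\uparrow b_0$. This gives $\overline J\le\ell_2<C$ on $(0,b_0)$. Comparing values at $b$, we see from Lemma 2.2(c) that

$$\ell_0<\ell_1\le\ell_2<\ell_3\quad\text{on }(0,b].$$

Lemma 4.3 and (4.7) with $x_0=b$ give $\underline J\le\ell_1$, while (4.8) with $\varphi=\ell_1$ gives $\underline J\ge\ell_1$. Thus $\ell_1=\underline J\le\overline J\le\ell_2$, and the assertions about the exponents follow from Lemma 3.1.

Finally, $Pr(X_n\ge x)\ge\exp(-n\ell_2(x)-o(n))$. Taking $\varphi=\ell_3$ and then $\varphi=\ell_0$ in (4.8), we bound $Pr(L_n=k\mid X_n\ge x)$ by each of

$$\exp\big(-n(\ell_3-\ell_2)(x)+kC(b)+o(n)\big),\qquad\exp\big(n(\ell_2-\ell_0)(x)-\tfrac12k\underline J(b)+o(n)\big).$$

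So, with conditional probability tending to one,

$$\frac{(\ell_3-\ell_2)(x)}{2C(b)}\le\frac{L_n}n\le\frac{4(\ell_2-\ell_0)(x)}{\underline J(b)}.$$

By Lemma 3.1 and continuity, both differences lie between positive multiples of $\mathcal E$ on $(0,b]$. This proves (4.2). ∎

## Section 5. Dependence on Remote Responses

It remains to show that the freedom left by Theorem 4.2 is actually used. We will see that the two exponents can differ, and that when they agree the constant $\kappa$ can depend on $G$ far from the root.

**Theorem 5.1.** *Let $G$ satisfy (2.1) and (2.4), and let (2.2) hold for $|t|\le t_0$. Suppose that $D>0$ and that $|a\mu(x)-x|\le M$ for $x>0$. Fix $b\in(0,b_0)$. Then the error distributions can be altered on $-3<x<-1$, and nowhere else, so that the RMP with $X_1=-2$ is regular and*

$$\underline J(x)<\overline J(x)\qquad\text{for every }x\in(0,b].$$

*Proof.* Let $h>0$, to be chosen below, and let $u_j=2^{j^2}$. Let $W$ take the value $u_j$ with probability $e^{-hu_j}$ for $j\ge j_0$, and the value $0$ otherwise. Here $j_0$ is so large that this is possible and $E(W)\le1$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(-2)=1$, and $\chi=0$ outside $(-3,-1)$. Replace the original error $Z_k$ by

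$$Z_k+\chi(X_k)\big(W_k-E(W)\big),$$

where the $W_k$ are independent copies of $W$, independent of the randomness which generates the original errors.

This preserves $\mu$. It also preserves the two-sided form of (2.2), with new constants, and hence each $X_k$ has an exponential moment. By Lemma 2.1 the new process is regular. Since $H$ is unchanged on $[-\delta,\delta]$, Lemmas 4.1–4.3 apply to it with the original $b$. Below, $B$ and $t_0$ are the constants of the original $G$.

*A lower bound for $\overline J$.* Let $n=2^{j^2+j}$, so that $u_j=o(n)$ and $n=o(u_{j+1})$. Let $X'_k$ be the process obtained by replacing with $0$ each $W_k$ which exceeds $u_j$. The two processes agree up to time $n+1$, except on an event of probability $O(ne^{-hu_{j+1}})$.

The extra term in the error of $X'_k$ is at most $u_j$, and it vanishes when $X'_k>0$. Therefore (2.5) holds for $X'_k$ with the summand $1$ replaced by $e^{t_0u_j}$, and (2.6) holds with an additional factor $e^{t_0u_j}$. Also,

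$$|X'_{n_0}|\le K\Big(1+u_j+\sum_{k<n_0}|Z_k|\Big),$$

so $E(e^{tX'_{n_0}})\le Ke^{Ku_j}$ for some $t>0$ independent of $h$. The iteration in Lemma 2.1 now gives $Pr(X'_k\ge b)\le Ke^{Ku_j-ck}$, where $c$ does not depend on $h$.

Put $y_0=\min(c,C(b))$. Along our sequence of values of $n$, we have shown that

$$\pi_k+\rho_k\le e^{-ky_0+o(n)},\qquad1\le k\le n.$$

Lemma 4.1 with $\varphi=\ell(\cdot\,;b,y_0)$ yields $\overline J\ge\ell(\cdot\,;b,y_0)$ on $(0,b]$.

*An upper bound for $\underline J$.* Condition on $W_1=u_j$, and let $N=\lfloor u_j/(2M+2)\rfloor$. For large $j$ we have $X_2\ge\frac34u_j+Z_1$. Whenever $X_k>0$,

$$kX_{k+1}\ge(k-1)X_k-M+Z_k.$$

By Kolmogorov's inequality, with probability tending to one, $Z_1+\dots+Z_k\ge-u_j/4$ for all $k\le N$. On this event, induction gives $kX_{k+1}\ge u_j/2-Mk\ge N$ for $k\le N$, so $X_{N+1}\ge1>b$. Hence $\underline J(b)\le(2M+2)h$.

Now choose $h=y_0/(4M+4)$, so that $\underline J(b)\le y_0/2$. Lemma 4.3, (4.7), and Lemma 2.2(c) give

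$$\underline J\le\ell(\cdot\,;b,y_0/2)<\ell(\cdot\,;b,y_0)\le\overline J\qquad\text{on }(0,b].\qquad∎$$

**Corollary 5.1.** *Fix $a$, and let $G(\cdot\,;x)$ be given for $x$ near $0$, with $\mu(0)=0$ and with (2.4) satisfied. The following are equivalent.*

*(a) $D(x)\le0$ for all small $x>0$.*

*(b) For every regular RMP with gain $a$ whose response distributions agree with $G$ near the root, $\lim n^{-1}\log Pr(X_n\ge x)$ exists for all sufficiently small $x>0$.*

*Proof.* Theorem 4.1 shows that (a) implies (b). If (a) fails, then $D>0$ by analyticity. For small $\delta$, extend $G$ outside $[-\delta,\delta]$ by normal distributions with unit variance, with mean $x/a$ at level $x$. Then apply Theorem 5.1. ∎

Woodroofe's example in [14] has $a=1$, $\mu(x)=x$, and normal errors with variance

$$\sigma^2(x)=1+\frac{2x}{1+2x^2}.\tag{5.1}$$

Here $\lambda=1$ and $v'(0)=2$, so Theorem 5.1 applies. For small $|p|$, the altered $H$ is smooth in $x$ and differs from the original by at most $Kp^2\chi(x)\le Kp^2|x|$. Thus condition (4.3) of [14] is preserved, as are the bounds on variances and exponential moments. The process $-X_n$ therefore satisfies every hypothesis of Theorem 4.2 of [14], and the limit asked about there fails to exist for every sufficiently small $\varepsilon>0$.

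For the unaltered example the limit does exist, and the following result identifies it.

**Theorem 5.2.** *Let $a=1$ and $\mu(x)=x$, and let the errors be normal with a positive Lipschitz variance function $\sigma^2$. Suppose that $\sigma^2$ attains its maximum over $R$ at some $b>0$, and that it is analytic with positive derivative at every point of $[0,b)$. Then on $(0,b)$ both exponents equal the solution of*

$$y'=\frac{x-\sqrt{x^2-2\sigma^2(x)y}}{\sigma^2(x)},\qquad y(b)=\frac{b^2}{2\sigma^2(b)}.\tag{5.2}$$

*Proof.* Here $H=-xp+\frac12\sigma^2p^2$, $C=x^2/2\sigma^2$, and $D=x^2(\sigma^2)'/2\sigma^4$, which is positive on $(0,b)$. The solution of (5.2) is $y=\ell(\cdot\,;b,C(b))$, and $0<y<C$ on $(0,b)$ as in Lemma 2.2.

The proofs of Lemmas 4.1 and 4.2 use analyticity only to ensure that $H$ is bounded and that $H$ and $H_p$ are Lipschitz on the rectangle. So they apply with $b_0=b$, $\delta=b+1$, and $p_0$ large. Relations (4.6) and (4.7), with $x_0\uparrow b$, give $\overline J\le y$.

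Since $kX_{k+1}=Z_1+\dots+Z_k$ and $\sigma^2\le\sigma^2(b)$, we have $\pi_{k+1}\le e^{-kC(b)}$ and $\rho_{k+1}\le e^{-ck^2}$. Lemma 4.1 with $\varphi=y$ gives $\underline J\ge y$. ∎

In Woodroofe's example, then, the exponent of $Pr(X_n\le-\varepsilon)$ for small $\varepsilon$ is the Borel sum of a series which, by (4.3), begins $\frac12\varepsilon^2+\varepsilon^3+\frac32\varepsilon^4$. This gives the exact size of the improvement over $\frac12\varepsilon^2$ that he discovered. The exponent of $Pr(X_n\ge\varepsilon)$ is fixed instead by a boundary condition at $b=1/\sqrt2$, however small $\varepsilon$ is.

A second example can be solved in closed form. Let $\sigma^2(x)=1+2x$ on $[-\frac14,b]$, extended continuously by constants, where $b>0$ is arbitrary. Put $p=y'(x)$, which increases on $(0,b)$ because $H_p\,p'=-p^2$. The Legendre transform $q(p)=xp-y$ satisfies Euler's equation

$$q=\tfrac12p^2+p^2q'.$$

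Its formal solution is the divergent series $\frac12\sum_{k\ge2}(k-1)!\,p^k$. Its actual solutions are

$$q(p)=\tfrac12\big(e^{-1/p}\operatorname{Ei}(1/p)-p\big)+\beta\,e^{-1/p},\tag{5.3}$$

where $\operatorname{Ei}$ is the exponential integral and $\beta$ is a constant.

For the lower tail, Theorem 4.1 leads to the same equation with $p<0$. The requirement that $q(p)\to0$ as $p\uparrow0$ then forces $\beta=0$, whatever the value of $b$. For the upper tail, (5.2) requires $q(p)=bp/2$ at $p=b/(1+2b)$. With $z=2+1/b$, this gives

$$\beta=\frac12\Big[\frac{(z-1)e^z}{z(z-2)}-\operatorname{Ei}(z)\Big],\qquad\frac{d\beta}{dz}=-\frac{e^z}{z^2(z-2)^2}.$$

As $b$ runs from $0$ to $\infty$, $\beta$ takes every real value exactly once. Any two of these processes have identical response distributions near the root, and so the same Cramér series, yet their exponents differ at every small $x>0$.

We close with the limits of these results. They concern one dimension and the logarithmic order of the tail probabilities, and the equivalence in Corollary 5.1 relies on analyticity to give $D$ a definite sign. Also, Theorem 3.2 does not locate its exceptional null set. We have proved that the Cramér series of (5.1) is Borel summable on the negative side, but we have not proved that this particular series diverges.
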